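# ON THE UNIFORM BAYES ESTIMATOR OF A CONSTRAINED LOCATION PARAMETER UNDER A CHANGE OF LOSS: LIMITS TO DOMINANCE AND SHARP $L^p$ RISK BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ have density $f(x-\theta)$, with $\theta$ in a half-line or a compact interval. Let $\delta_0$ and $\delta_U$ be the minimum risk equivariant and uniform prior Bayes estimators for a convex loss $\rho_0$. We compare them under a second loss $\rho_1$, assuming finite moments and strictly bowl-shaped losses that are smooth off the origin. For strictly convex $\rho_0$ and $\theta\ge a$, $\delta_U$ is no worse than $\delta_0$ for every $f$ if and only if $\rho_1-\lambda\rho_0$ is nonincreasing for some $\lambda>0$. For each symmetric, unimodal, non-uniform $f$, the $L^q$ Bayes estimator ($q\ge1$) is minimax on the half-line under $L^p$ loss if and only if $p\ge q$. Finally, we find the exact supremum, over $f$ and $\theta$, of the ratio of the $L^p$ risks of $\delta_U$ and $\delta_0$ in two cases. For the posterior mean it is infinite for $p\le1$, equals $(p-1)^{-p}$ for $1<p\le2$, and is an explicit constant determined by two-point laws for $p>2$. For the posterior median it is $2^{p-1}$ for $p\ge1$.

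*Key words and phrases:* Constrained parameter space, Hardy operator, location family, loss robustness, minimax estimation, posterior median, sharp risk bounds.

## 1. Introduction

Suppose that $X=\theta+Z$ is observed, where $Z$ has a known density $f$ and $\theta$ belongs to $\Theta=[a,\infty)$ or $\Theta=[a,b]$. A loss $\rho_0(d-\theta)$ determines the minimum risk equivariant (MRE) estimator $\delta_0$, which ignores the constraint. It also determines the Bayes estimator $\delta_U$ for Lebesgue measure on $\Theta$. We ask what remains of the superiority of $\delta_U$ when both estimators are judged by another loss $\rho_1$.

For $\rho_1=\rho_0$, much is known. On the half-line, dominance and minimaxity are due to Katz (1961) for the normal model with squared error, and to Farrell (1964) for strictly convex losses. Marchand and Strawderman (2005) covered compact intervals, as well as bowl-shaped losses under a monotone likelihood ratio. Other priors, models and constraints were studied by Kubokawa (2004), Marchand and Payandeh Najafabadi (2011), and Marchand and Strawderman (2012).

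Dominance under many losses at once was studied in general by Hwang (1985). For $\delta_U$, the closest result that we know is Theorem 3.2 of Marchand and Strawderman (2005): dominance on $[a,\infty)$ passes from a convex $\rho_0$ to $\rho_1$ when $\rho_1'/\rho_0'$ is nonincreasing on the whole line. As their Example 3.2 notes, this condition cannot relate two essentially different symmetric losses. It does not tell us, for instance, whether Katz's estimator is minimax under absolute or quartic error. Kubokawa *et al.* (2015) obtain improvements under reflected normal loss, but from a posterior mean computed with an altered variance.

In Section 3 we find, for strictly convex $\rho_0$, all losses to which dominance passes for every density. A contamination example shows that the class is small, and that for symmetric losses it contains only the multiples of $\rho_0$.

Section 4 shows that symmetric unimodal densities behave differently. For even losses, dominance passes to those that are more convex than $\rho_0$. On the half-line it fails for those that are strictly less convex, unless $f$ is uniform. In particular, the posterior median is minimax there under all even convex losses with finite risk.

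Section 5 measures how badly dominance can fail. Take $\rho_0(y)=|y|^q$ and $\rho_1(y)=|y|^p$, and consider the supremum of the ratio of the risks of $\delta_U$ and $\delta_0$, over $\theta$ and over densities with finite moments of orders $p$ and $q$. For $q>1$ it is finite exactly when $p>q-1$. For the posterior mean ($q=2$) its values are as follows.

| | $0<p\le1$ | $1<p\le2$ | $p>2$ |
|---|---|---|---|
| All densities, half-line or interval | $\infty$ | $(p-1)^{-p}$ | $C_p$ |
| Symmetric unimodal densities, half-line | $\infty$ | $\{1+(p-1)^{-p}\}/2$ | $1$ |

Here

$$C_p=\max_{0<x<1}\Gamma(x),\qquad \Gamma(x)=\frac{1-x^{p-1}}{(p-1)(1-x)\{x^{p-1}+(1-x)^{p-1}\}}. \tag{1.1}$$

For example, $C_3=(3+\sqrt{10})/4$ and $C_4=(11+4\sqrt7)/9$. For the posterior median and $p\ge 1$, the supremum over all densities is $2^{p-1}$.

The bounds for the mean have relatives in analysis. At the endpoint of a half-line, the error of the posterior mean is $(I-H)Q$, where $Q$ is the quantile function of $Z$ and $H$ is Hardy's averaging operator. The $L^p$ norm of $I-H$ is $1/(p-1)$ for $1<p\le2$ (Bañuelos and Janakiraman (2009)), so the upper bound $(p-1)^{-p}$ is known at that one parameter value. For $p>2$, see Strzelecki (2020) for the norm, and Kruglyak and Setterqvist (2008) for its restriction to nonnegative decreasing functions. Our problem involves monotone functions of mean zero, and all values of $\theta$. Like Strzelecki, we use the special function method of Burkholder (1984). For $p>2$ our function has an extra variable that records the monotonicity of $Q$.

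## 2. Preliminaries and notation

By a *loss* we mean a continuous function $\rho$ with $\rho(0)=0$ that is continuously differentiable off the origin, with $y\rho'(y)>0$ for $y\neq0$. The loss $\rho_0$ is always convex. We write $r=\rho_1'/\rho_0'$ and $R_i(\theta,\delta)=E_\theta\rho_i(\delta(X)-\theta)$. We set $b=\infty$ for the half-line, and $z_\pm=\max(\pm z,0)$.

We assume that $E\rho_0(Z+c)<\infty$ for all $c$, which gives $E|\rho_0'(Z+c)|<\infty$, and that $\delta_0$ has finite risk under $\rho_1$. Except in Theorem 5.3, we also assume that $\rho_0$ is strictly convex or that $\{f>0\}$ is an interval.

Let $I_x=[x-b,x-a]$ and $\mathcal X=\{x:P(Z\in I_x)>0\}$. For each $\theta\in\Theta$, we have $X\in\mathcal X$ almost surely. For $x\in\mathcal X$, $\delta_U(x)=x+h_U(x)$, where $h_U(x)$ is the zero of the continuous nondecreasing function

$$M_x(s)=E[\rho_0'(Z+s)\mid Z\in I_x].$$

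The zero is clearly unique for strictly convex $\rho_0$. In general, two zeros $s_1<s_2$ would force $f$ to vanish a.e. on $(-s_2,-s_1)$ and to have mass on both sides, which is impossible if $\{f>0\}$ is an interval. Likewise $\delta_0$ is unique. Unless stated otherwise, we translate $f$ so that $\delta_0(X)=X$. Then $E\rho_0'(Z+s)$ has the sign of $s$.

For fixed $\theta\in\Theta$, put $S=h_U(\theta+Z)$, so that the errors of $\delta_0$ and $\delta_U$ are $Z$ and $Z+S$. Define

$$A_i(s)=\begin{cases}E[\rho_i'(Z+s);\,S>s],&s>0,\\ -E[\rho_i'(Z+s);\,S<s],&s<0.\end{cases}$$

The next two lemmas recast Kubokawa's (1994) integral expression of risk difference, as it is used by Marchand and Strawderman (2005).

LEMMA 2.1. (a) *$S$ is a nonincreasing function of $Z$, and $S\ge0$ if $b=\infty$.*

(b) *$A_0(s)\le0$ for all $s\ne0$.*

(c) *If $b=\infty$ and $\theta=a$, then $A_0(s)=0$ for all $s\neq0$.*

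PROOF. (a) The law of $Z$ given $Z\in I_x$ increases stochastically with $x$. When $b=\infty$, it is stochastically smaller than the law of $Z$. Both claims follow because $\rho_0'$ is nondecreasing.

(b) Let $s>0$; the other case is symmetric. We may suppose that $P(S>s)>0$. Put $N(t)=E[\rho_0'(Z+s);Z\le t]$ and $y=\sup\{t:h_U(\theta+t)>s\}$. By (a), $\{S>s\}=\{Z<y\}$ almost surely. It therefore suffices to show that $N(t)\le0$ whenever $h_U(\theta+t)>s$.

This is obvious for $t\le-s$, so let $t>-s$. The interval $I_{\theta+t}$ contains $t$, and the integral of $\rho_0'(z+s)f(z)$ over it is negative. Its left endpoint is therefore below $-s$. Extending the interval to $-\infty$ and deleting its part to the right of $t$ can only decrease the integral. Hence $N(t)\le0$.

(c) Only $s>0$ with $P(S>s)>0$ needs attention. Since $N(y)\le0<N(\infty)$, the point $y$ is finite. For $t>y$ we have $h_U(a+t)\le s$, and so $N(t)\ge0$. By continuity, $N(y)=0$. ∎

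LEMMA 2.2. *For almost all $s$, $A_1(s)$ is well defined in $(-\infty,\infty]$, and*

$$R_1(\theta,\delta_U)-R_1(\theta,\delta_0)=\int_{-\infty}^\infty A_1(s)\,ds. \tag{2.1}$$

PROOF. Write $\rho_1(Z+S)-\rho_1(Z)=\int_0^S\rho_1'(Z+s)\,ds$. The negative contributions to this oriented integral total at most $\rho_1(Z)$, which is integrable. Apply Tonelli's theorem to the positive and negative parts. ∎

## 3. Losses for which dominance holds for every density

We say that $\rho_1$ *inherits dominance* on $\Theta$ if $R_1(\theta,\delta_U)\le R_1(\theta,\delta_0)$ for all $\theta\in\Theta$ and all densities satisfying the moment assumptions of Section 2.

THEOREM 3.1. *Let $\rho_0$ be strictly convex.*

(a) *A loss $\rho_1$ inherits dominance on $[a,\infty)$ if and only if*

$$\sup_{y>0}r(y)\le\inf_{y<0}r(y), \tag{3.1}$$

*that is, if and only if $\rho_1-\lambda\rho_0$ is nonincreasing for some $\lambda>0$.*

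(b) *It inherits dominance on every compact interval if and only if it is a multiple of $\rho_0$.*

PROOF. (a) If $\rho_1'\le\lambda\rho_0'$, then $A_1(s)\le\lambda A_0(s)\le0$ for $s>0$, while $A_1(s)=0$ for $s<0$. Sufficiency follows from (2.1).

Suppose instead that $r(-u)<\lambda<r(v)$ for some $u,v,\lambda>0$. Then $\rho_1'>\lambda\rho_0'$ on short intervals around $-u$ and $v$. A suitable mixture $g$ of the uniform densities on these intervals satisfies

$$\int\rho_0'g=0,\qquad\int\rho_1'g>0.$$

Let $[-L,L]$ contain the support of $g$. Choose $\epsilon\in(0,L)$ so small that $\int\rho_1(z-\epsilon)g(z)dz<\int\rho_1(z)g(z)dz$. Let $g^*$ be uniform on $[4L,5L]$. Since

$$\int\rho_0'(z-\epsilon)g(z)dz<0<\int\rho_0'(z-\epsilon)g^*(z)dz,$$

there is an $\eta\in(0,1)$ for which $f=(1-\eta)g+\eta g^*$ has MRE estimator $\delta_0(X)=X-\epsilon$. We leave this $f$ untranslated.

Take $\theta=a+2L$. If $Z\in[-L,L]$, then $I_X$ contains all the mass of $g$ and none of $g^*$, so $\delta_U(X)=X$. If $Z\in[4L,5L]$, then $I_X$ contains all the mass of $f$, so $\delta_U(X)=\delta_0(X)$. Consequently

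$$R_1(\theta,\delta_U)-R_1(\theta,\delta_0)=(1-\eta)\int\{\rho_1(z)-\rho_1(z-\epsilon)\}g(z)dz>0.$$

(b) The example is unchanged on $[a,b]$ when $b\ge a+8L$. So inheritance requires $r(v)\le r(-u)$ for all $u,v>0$. The reflected example gives the opposite inequality, and $r$ is constant. The converse follows from Lemmas 2.1 and 2.2. ∎

*Remark 3.1.* Condition (3.1) does not ask $r$ to be monotone on either half-line, so it is weaker than the condition of Marchand and Strawderman (2005). If both losses are even, however, it still forces $r$ to be constant. Thus no other method could extend their theorem to non-proportional even losses, with $\rho_0$ strictly convex, without restricting $f$.

## 4. The case of symmetric unimodal densities

THEOREM 4.1. *Let $f$ be even and nonincreasing on $(0,\infty)$, and let $\rho_0$ and $\rho_1$ be even.*

(a) *If $r$ is nondecreasing on $(0,\infty)$, or if $f$ is uniform, then $R_1(\theta,\delta_U)\le R_1(\theta,\delta_0)$ for all $\theta\in\Theta$.*

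(b) *If $\Theta=[a,\infty)$, $r$ is strictly decreasing on $(0,\infty)$, and $f$ is not uniform, then $R_1(a,\delta_U)>R_1(a,\delta_0)$.*

PROOF. By (2.1) and symmetry, it is enough to study $A_1(s)$ for $s>0$ with $P(S>s)>0$. Write $\{S>s\}=\{Z<y\}$. Lemma 2.1(b) implies that $P(Z<y)<1$, so $J=y+s$ is finite.

If $J\le0$, then $A_0(s)$ and $A_1(s)$ are both negative. If $J>0$, we fold the integral about $-s$, as in the skewness comparisons of van Zwet (1979):

$$A_i(s)=\int_0^\infty\rho_i'(w)D(w)\,dw,\qquad D(w)=f(w-s)1[w<J]-f(w+s).$$

Since $|w-s|\le w+s$, we have $D\ge0$ a.e. on $(0,J)$. Clearly $D\le0$ on $(J,\infty)$. Moreover,

$$A_1(s)=r(J)A_0(s)+\int_0^\infty\{r(w)-r(J)\}\rho_0'(w)D(w)\,dw. \tag{4.1}$$

(a) For nondecreasing $r$, both terms in (4.1) are nonpositive. If $f$ is uniform on $[-L,L]$, then $A_i(s)=\{\rho_i(y+s)-\rho_i(s-L)\}/(2L)$. The sign of this quantity is the same for all even losses, so again $A_1(s)\le0$.

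(b) By Lemma 2.1(c), $A_0(s)=0$, and hence $J>0$. By (4.1), $A_1(s)\ge0$, with equality only if $D=0$ a.e.

Let $L\le\infty$ be the right endpoint of the support of $f$, and take $0<s<L/2$. At $\theta=a$ we have $Z+S\geq0$, so $P(S>s)\ge P(Z<-s)>0$. Suppose that $D=0$ a.e. Its values on $(J,\infty)$ give $L\le J+s$. Its values on $(0,J)$ then give $f(z-2s)=f(z)$ for almost all $z\in(2s,L)$. By monotonicity, $f$ is constant on each corresponding interval $[z-2s,z]$. These intervals overlap and cover $(0,L)$, so $f$ is uniform, a contradiction. Thus $A_1>0$ a.e. on $(0,L/2)$, and (2.1) gives the result. ∎

COROLLARY 4.1. *Let $f$ be symmetric and unimodal, let $\Theta=[a,\infty)$, and suppose that the moment assumptions of Section 2 hold.*

(a) *The posterior median is minimax under every even convex loss.*

(b) *If $f$ is not uniform, no even strictly convex $\rho_0$ gives a $\delta_U$ that is minimax under absolute error.*

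(c) *If $f$ is not uniform and $\rho_0(y)=|y|^q$ with $q\ge1$, then $\delta_U$ is minimax under $|y|^p$ if and only if $p\ge q$.*

PROOF. We have $P(|Z+c|>w)\ge P(|Z|>w)$ for all $c$ and $w$. For $c\ne0$ the laws of $|Z+c|$ and $|Z|$ differ, because $E\cos t(Z+c)=\cos(tc)E\cos tZ$. Hence $X$ is the unique MRE estimator under every even $\rho_1$.

By Theorem 4.1 of Marchand and Strawderman (2005), the constant risk of a unique MRE estimator under a strictly bowl-shaped loss is the minimax risk on $[a,\infty)$. Now apply Theorem 4.1 above with $r=\rho_1'$, $r=1/\rho_0'$ and $r(y)=(p/q)y^{p-q}$, respectively. ∎

*Example 4.1.* For a nonnegative normal mean with unit variance, Katz's estimator $X+\phi(X)/\Phi(X)$ is minimax under $L^p$ loss exactly when $p\ge2$. The posterior median $X-\Phi^{-1}(\Phi(X)/2)$ is minimax exactly when $p\ge1$.

## 5. Sharp bounds for $L^p$ losses

From now on, $\rho_0(y)=|y|^q$ and $\rho_1(y)=|y|^p$. For a fixed half-line or compact interval $\Theta$, let

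$$K(q,p)=\sup_f\ \sup_{\theta\in\Theta}\frac{R_1(\theta,\delta_U)}{R_1(\theta,\delta_0)},$$

where $f$ ranges over the densities with finite moments of orders $p$ and $q$.

All our lower bounds use $\theta=a$ and compactly supported densities, and it suffices to compute them on the half-line. Indeed, the ratio is then unchanged by rescaling $f$, and once the support has diameter below $b-a$, the upper constraint has no effect at $\theta=a$.

Let $F$ be the distribution function of $Z$, and let $Q(u)=\inf\{z:F(z)\ge u\}$. We write $Z=Q(U)$ with $U$ uniform on $(0,1)$, and regard $S=S(U)$ as a nonincreasing function of $U$. The pair $(-Z,-S)$ also has the monotonicity property and the inequalities of Lemma 2.1(b). We refer to this as reflection.

THEOREM 5.1. *For $q>1$, $K(q,p)$ is finite if and only if $p>q-1$. For $p\le q-1$, the supremum is infinite even over symmetric unimodal densities.*

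PROOF. Separating the cases $|z|\le s/2$ and $|z|>s/2$, we get $\rho_0'(z+s)/q\ge(s/2)^{q-1}-2|z|^{q-1}$ for $s>0$. By Lemma 2.1(b),

$$(s/2)^{q-1}P(S>s)\le2E[|Z|^{q-1};S>s].$$

Doob's lemma states that if $Y,Y'\ge0$ and $tP(Y>t)\le E[Y';Y>t]$ for all $t>0$, then $\|Y\|_\nu\le\frac{\nu}{\nu-1}\|Y'\|_\nu$ for $\nu>1$. Apply it with $Y=(S_+/2)^{q-1}$ and $\nu=p/(q-1)$, and use reflection. This bounds $E|S|^p$ by a multiple of $E|Z|^p$ that depends only on $p$ and $q$.

Now let $p\le q-1$. For small $\eta$, mix the uniform densities on $[-\eta^{1/p},\eta^{1/p}]$ and $[-1,1]$, with weights $1-\eta$ and $\eta$. Then $E|Z|^p\le2\eta$. Let $\theta=a$ and $\eta<u<1/2$, so that $-1/2<Q(u)\le0$. The number $s=S(u)$ solves

$$E[(Z+s)_+^{q-1};Z\le Q(u)]=E[(Z+s)_-^{q-1};Z\le Q(u)].$$

The left side is at most $us^{q-1}$. If $s<1/4$, the right side is at least $4^{1-q}P(Z<-1/2)=4^{-q}\eta$. So, whether or not $s<1/4$, we have $s^{q-1}\ge4^{-q}\eta/u$. This bound is below $1$ and $p\le q-1$, so also $s^p\ge4^{-q}\eta/u$. Therefore

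$$ES^p\ge4^{-q}\eta\log\{1/(2\eta)\}.$$

Since $S^p\le2^p(|Z+S|^p+|Z|^p)$, the risk ratio tends to infinity as $\eta\to0$. ∎

We turn to the exact constants for the posterior mean. Two lemmas are needed. For $s\ge0$, put

$$T(z,s)=s^{p-1}\{pz+(p-1)s\}.$$

This function is affine in $z$, and $T(-s,s)=-s^p$.

LEMMA 5.1. *Let $s\ge0$.*

(a) *If $p\ge2$ and $z\le0$, then $|z+s|^p\le|z|^p+T(z,s)$.*

(b) *If $1<p\le2$, $B=(p-1)^{-p}$ and $\kappa=p^{2-p}/(p-1)$, then for all real $z$,*

$$|z+s|^p\le Bz_-^p+z_+^p+\kappa T(z,s).$$

PROOF. (a) The right side equals $p\int_s^{|z|}(t^{p-1}-s^{p-1})dt$, and $|t^{p-1}-s^{p-1}|\ge|t-s|^{p-1}$.

(b) The cases $p=2$ and $s=0$ are immediate, so by homogeneity let $p<2$ and $s=1$. For $z\ge0$,

$$(z+1)^p-z^p\le1+pz\le\kappa(p-1+pz).$$

For $z=-x\le0$, we must show that

$$g(x):=|1-x|^p-Bx^p\le\kappa(p-1-px). \tag{5.1}$$

We first verify that

$$\kappa^{1/(2-p)}+1\le B^{1/(2-p)}. \tag{5.2}$$

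Set $t=p-1$ and $w=t^{-t/(1-t)}$. Then (5.2) reads $(1+t)w+t\le w^2$, or $t\le w(w-1)/(w+1)$. The last expression increases with $w\ge1$. Put $v=2t/(1+t)\in(0,1)$, so that $t=v/(2-v)$. From $\log(1/t)\ge2(1-t)/(1+t)$ we get $w\ge e^v\ge w_0:=1+v+v^2/2$. With $w_0$ in place of $w$, the required inequality reduces to $w_0(1-v^2/2)\ge1$. This holds because $(1+v)(1-v^2/2)\ge1$.

By Hölder's inequality and (5.2), for $x\ge1$,

$$\kappa+(x-1)^{p-1}\le(\kappa^{1/(2-p)}+1)^{2-p}x^{p-1}\le Bx^{p-1}.$$

Thus $g(1)\le-\kappa$, and $g'\le-p\kappa$ on $[1,\infty)$. This proves (5.1) for $x\ge1$.

On $[0,1]$, $g$ is concave up to a point $x_1\ge1/2$ and convex after it. The right side of (5.1) is the tangent to $g$ at $(p-1)/p<1/2$, so (5.1) holds on $[0,x_1]$. Since it holds at $x_1$ and at $1$, convexity gives it on $[x_1,1]$. ∎

Now let $p>2$, and write $C=C_p$. The function $\Gamma$ of (1.1) has limits $1/(p-1)$ and $1$ at the endpoints, and $\Gamma(1/2)=(2^{p-1}-1)/(p-1)>1$. So $C>1$, and the maximum is attained at some $x^*\in(0,1)$. Put $\gamma=(1-x^*)/x^*$. For $s\ge0$ and $y>0$, define

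$$V(s,y)=\Big(C+\frac1{p-1}\Big)y^{p-1}(s+y)-Cy^p-\frac{(s+y)^p}{p-1}.$$

Then $V(0,y)=0$, and for $s>0$,

$$G(s,y):=V(s,y)+Cs^p=s(y^{p-1}+s^{p-1})\Big\{C-\Gamma\Big(\frac y{s+y}\Big)\Big\}\ge0. \tag{5.3}$$

On the ray $s=\gamma y$, $G$ attains its minimum value $0$, so its gradient vanishes there. For $s\ge0$ and real $y,z$, set

$$W(s,y)=\begin{cases}V(s,y),&s<\gamma y,\\-Cs^p,&s\ge\gamma y,\end{cases}\qquad k(z,s)=|z+s|^p-C|z|^p.$$

Subscripts on $V$, $G$ and $W$ denote partial derivatives.

LEMMA 5.2. (a) *$W(0,y)=0$ and $W(s,y)\ge-Cs^p$. Moreover, $W$ is concave and continuously differentiable in $s$, and nondecreasing in $y$.*

(b) *If $y>0$, and either $z=y$ or $z\le-s$, then*

$$k(z,s)\le W(s,y)-(z+s)W_s(s,y).$$

(c) *If $w_1,\dots,w_j\le y$ have mean $-s\le0$, then $\sum_ik(w_i,s)\le jW(s,y)$.*

PROOF. (a) The first two claims follow from $V(0,y)=0$ and (5.3). Both pieces of $W$ are concave in $s$, and they agree to first order at $s=\gamma y$. The function $V_y(\cdot,y)$ is an affine function minus $p(s+y)^{p-1}/(p-1)$, so it is concave. It vanishes at $s=0$ and at $s=\gamma y$, and is therefore nonnegative between them.

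(b) Put $J=s+y$. Lemma 5.1(a) and $C>1$ give

$$k(z,s)\le CT(z,s)\qquad(z\le0). \tag{5.4}$$

Direct calculation gives

$$V(s,y)-JV_s(s,y)=k(y,s). \tag{5.5}$$

*Case $s\ge\gamma y$.* The right side in (b) is $CT(z,s)$, so (5.4) covers $z\le-s$. For $z=y$, use $W=V-G$ and (5.5): the claim becomes $JG_s-G\ge0$. This expression vanishes at $s=\gamma y$, and its derivative in $s$ is $JG_{ss}$. Now

$$G_{ss}=pJ^{p-2}\{C(p-1)(s/J)^{p-2}-1\}.$$

The factor in braces increases with $s$, and it is nonnegative at the minimum point $s=\gamma y$. The claim follows.

*Case $s<\gamma y$.* For $z=y$, (5.5) gives equality. For $z=-s-d$ with $d\ge0$, we need

$$\varphi(d):=V(s,y)+dV_s(s,y)+C(s+d)^p-d^p\ge0.$$

For $0\le d\le J$, (5.3) and Taylor's formula give

$$\varphi(d)=G(s+d,y)+\frac{(J+d)^p-J^p-pJ^{p-1}d}{p-1}-d^p\ge\frac p2J^{p-2}d^2-d^p\ge0.$$

Since $C>1$, the function $\varphi$ is convex, and

$$\frac{\varphi'(J)}p\ge\{(J+s)^{p-1}-J^{p-1}\}-\frac{J^{p-1}-(J-s)^{p-1}}{p-1}.$$

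The right side is nonnegative by the convexity of $t^{p-1}$. Hence $\varphi\ge0$ on $[J,\infty)$ as well.

(c) The empirical law of the $w_i$ is a mixture of laws with mean $-s$, each supported on at most two of the $w_i$. Consider one such law. If it is supported on $(-\infty,0]$, then (5.4) bounds the mean of $k(\cdot,s)$ by $-Cs^p\le W(s,y)$. Otherwise its atoms satisfy $w<-s$ and $0<w'\le y$. Part (b), with $w'$ in place of $y$, then bounds the mean by $W(s,w')\le W(s,y)$. ∎

THEOREM 5.2. *Let $q=2$, so that $\delta_U$ is the posterior mean.*

(a) *$K(2,p)=(p-1)^{-p}$ for $1<p\le2$, and $K(2,p)=C_p$ for $p>2$.*

(b) *On $[a,\infty)$, the corresponding supremum over symmetric unimodal densities is $\{1+(p-1)^{-p}\}/2$ for $1<p\le2$, and $1$ for $p>2$.*

PROOF. Here $EZ=0$, and Lemma 2.1(b) reads

$$E[Z+s;S>s]\le0\qquad(s>0). \tag{5.6}$$

The proof of Theorem 5.1 shows that $S\in L^p$. We may thus multiply (5.6) by $p(p-1)s^{p-2}$ and integrate, obtaining

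$$E[T(Z,S);S>0]\le0. \tag{5.7}$$

Let $m(u)=-u^{-1}\int_0^uQ$. This function is nonincreasing, with $m(1)=0$. If $S(u)>s>0$, then $\{S>s\}=\{U<v\}$ almost surely for some $v\ge u$, and (5.6) gives $s\le m(v)\le m(u)$. Therefore $S_+\le m$. On the half-line with $\theta=a$, we have $S=m$.

*Step 1: upper bounds for $1<p\le2$.* By Lemma 5.1(b) and (5.7),

$$E[|Z+S|^p;S>0]\le E[BZ_-^p+Z_+^p;S>0].$$

Together with its reflection, this gives $E|Z+S|^p\le BE|Z|^p$. On the half-line $S\ge0$, so $E|Z+S|^p\le BEZ_-^p+EZ_+^p$. For symmetric $f$, this is the bound in (b).

*Step 2: a finite inequality for $p>2$.* Let $z_1\le\dots\le z_n$ have sum zero, and put $m_l=-(z_1+\dots+z_l)/l$. We claim that

$$\sum_{l=1}^nk(z_l,s_l)\le0\quad\text{whenever }s_1\ge\dots\ge s_n=0\text{ and }s_l\le m_l\text{ for all }l. \tag{5.8}$$

We may assume that $z_n>0$. The sum is convex in $(s_1,\dots,s_n)$, so it suffices to consider an extreme point of this compact polytope. Split such a point into maximal blocks of equal coordinates. The value on a block ending at $j$ must be $m_j$. This is automatic for $j=n$. For $j<n$, a smaller value could be perturbed in both directions, because $(m_l)$ is nonincreasing.

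Write $\Sigma_j=\sum_{l\le j}k(z_l,s_l)$, and let $j^*$ be the first block end with $z_{j^*}>0$. We prove

$$\Sigma_j\le jW(m_j,z_j) \tag{5.9}$$

first for the block ends $j\le j^*$, and then for every $j>j^*$.

For the first block, (5.9) is Lemma 5.2(c). Let $i<j\le j^*$ be consecutive block ends, and suppose that (5.9) holds at $i$. Since $z_i\le0$,

$$\Sigma_i\le-Ci\,m_i^p\le i\,k(-m_i,m_j).$$

Apply Lemma 5.2(c) to $i$ copies of $-m_i$ together with $z_{i+1},\dots,z_j$. These numbers are at most $z_j$ and have mean $-m_j$, so (5.9) holds at $j$.

Now let $j>j^*$, and suppose that (5.9) holds at $j-1$. Since $z_j>0$ and $0\le s_j\le m_j$, Lemma 5.2(b) gives

$$k(z_j,s_j)\le k(z_j,m_j)\le W(m_j,z_j)-(z_j+m_j)W_s(m_j,z_j).$$

Also $(j-1)(m_{j-1}-m_j)=z_j+m_j$, so Lemma 5.2(a) gives

$$\Sigma_{j-1}\le(j-1)W(m_{j-1},z_j)\le(j-1)W(m_j,z_j)+(z_j+m_j)W_s(m_j,z_j).$$

Adding these inequalities proves (5.9) at $j$. At $j=n$ we get $\Sigma_n\le nW(0,z_n)=0$, which is (5.8).

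*Step 3: the upper bound for $p>2$.* Let $z_l$ be the average of $Q$ over $((l-1)/n,l/n)$, so that $m_l=m(l/n)$. Take $s_l=S_+(l/n)$ for $l<n$, and $s_n=0$. The associated step functions converge a.e. to $Q$ and $S_+$. By (5.8), Jensen's inequality and Fatou's lemma,

$$E|Z+S_+|^p\le CE|Z|^p. \tag{5.10}$$

This settles the half-line. On an interval, the monotonicity of $S$ implies that either $Z\ge0$ on $\{S<0\}$, or $Z\le0$ on $\{S>0\}$. By reflection, assume the former. The reflected forms of Lemma 5.1(a) and (5.7) give

$$E[|Z+S|^p;S<0]\le E[|Z|^p;S<0].$$

Thus $E|Z+S|^p\le E|Z+S_+|^p$, and (5.10) applies.

*Step 4: sharpness for $p>2$.* Let $Q=-(1-x)$ on $(0,x]$ and $Q=x$ on $(x,1)$. Then $Q+m$ vanishes on $(0,x]$ and equals $x/u$ on $(x,1)$. Hence

$$\int_0^1(Q+m)^p=\frac{x(1-x^{p-1})}{p-1},\qquad\int_0^1|Q|^p=x(1-x)\{x^{p-1}+(1-x)^{p-1}\}.$$

The ratio is $\Gamma(x)$. The quantile functions $Q(u)+\epsilon(u-1/2)$ belong to compactly supported densities, and their ratios converge to $\Gamma(x)$ as $\epsilon\downarrow0$. Take $x=x^*$.

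In (b), the upper bound $1$ follows from Theorem 4.1(a). It is attained by the uniform density on $[-1,1]$, for which $Q(u)+m(u)=u$.

*Step 5: sharpness for $1<p\le2$.* Let $Q(u)=c_\epsilon-(u+\epsilon)^{-1/p}$, where $c_\epsilon\in(0,p/(p-1))$ makes the mean zero. Then $\int_0^1|Q|^p\sim\log(1/\epsilon)$ as $\epsilon\downarrow0$. Also $Q(u)+m(u)=u^{-1/p}\chi(u/\epsilon)$, where

$$\chi(t)=t^{1/p}\Big\{\frac1t\int_0^t(1+v)^{-1/p}dv-(1+t)^{-1/p}\Big\}\longrightarrow\frac1{p-1}\qquad(t\to\infty).$$

It follows that

$$\int_0^{1/2}(Q+m)^p=\int_0^{1/(2\epsilon)}\chi(t)^p\,\frac{dt}t\sim B\log(1/\epsilon), \tag{5.11}$$

which completes (a).

For (b), use the same formula on $(0,1/2]$ with $c_\epsilon=(1/2+\epsilon)^{-1/p}$, and set $Q(1-u)=-Q(u)$. The density is symmetric, and it is unimodal because $Q$ is concave on $(0,1/2)$. Relation (5.11) is unchanged, and $\int_0^{1/2}|Q|^p\sim\log(1/\epsilon)$. On $(1/2,1)$ we have $Q+m\ge Q\ge0$. The lower limit of the ratio is therefore at least $(B+1)/2$. ∎

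We finish with $q=1$. Medians need not be unique for general $f$, so we use the versions

$$\delta_0(x)=x-Q(1/2),\qquad\delta_U(x)=x-Q\Big(\frac{F(x-a)+F(x-b)}2\Big).$$

THEOREM 5.3. *For these estimators and $p\ge1$, $K(1,p)=2^{p-1}$.*

PROOF. Translate $f$ so that $Q(1/2)=0$, and put $U'=\{F(X-a)+F(X-b)\}/2$. The error of $\delta_U$ is $Q(U)-Q(U')$. The variable $U'$ is a nondecreasing function of $U$. Since $F(X-b)\le U\le F(X-a)$, we have $U/2\le U'\le(1+U)/2$.

Fix $w$, and let $\alpha=F(w)$. Then $\{U'\le\alpha\}=\{U\le\beta\}$ almost surely, for some $\beta\in[0,1]$ with $2\alpha-1\le\beta\le2\alpha$. So the probability that exactly one of $Q(U)$ and $Q(U')$ is at most $w$ equals $|\alpha-\beta|\le\min(\alpha,1-\alpha)$.

Let $\psi(z)=\operatorname{sgn}(z)|z|^p$, which satisfies $|z-z'|^p\le2^{p-1}|\psi(z)-\psi(z')|$. Then

$$E|Q(U)-Q(U')|^p\le2^{p-1}\int\psi'(w)\min\{F(w),1-F(w)\}\,dw=2^{p-1}E|Z|^p.$$

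For sharpness, take even densities, positive exactly on $(-1,1)$, whose laws converge to equal masses at $\pm1$. At $\theta=a$ the error is $Q(U)-Q(U/2)$. It converges boundedly a.e. to $2\cdot1[U>1/2]$, while $E|Z|^p\to1$. ∎

*Remark 5.1.* The densities in the last proof are symmetric, as are those of Step 4 with $x=1/2$. Hence unimodality cannot be dropped from Theorem 4.1(a), for either the median or the mean.

*Remark 5.2.* On the half-line, the proof of Lemma 2.1(b) applies to any nonincreasing $h$ with $0\le h\le h_U$. So the upper bounds of Theorems 3.1, 4.1, 5.1 and 5.2 hold for all the corresponding estimators $\delta_0+h$, including those of Theorem 3.1(ii) of Marchand and Strawderman (2005). By conditioning on the maximal invariant, the upper bounds of Theorem 5.2(a) also hold for samples of any size, with $\delta_0$ the Pitman estimator. We have not determined the finite values of $K(q,p)$ for $q\notin\{1,2\}$ and $p\neq q$.
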